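\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{algI}{Algorithm I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Monotonicity of the multiplicative algorithm for optimal designs\\ under an arbitrary norm loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a design on a finite space be judged by the $s$th power mean of a norm of the normally distributed estimation error for $r\geq2$ parameters, where $s>-r$. The multiplicative algorithm with power $\lambda>0$, run on nonsingular designs, is shown to be monotonic for all norms and all models if and only if $\lambda\leq1$ and $\lambda(r+s-1)\leq2$. The concavity condition of Yu [\textit{Ann. Statist.} \textbf{38} (2010) 1593--1606] holds for all norms exactly when $r+s\leq3$, the threshold of the Busemann--Petty problem. Beyond it, a sharp inequality for Gaussian moments of norms takes the place of concavity. For $\lambda<1$ in the monotonic range, convergence to an optimum from every positive start follows when all parameters are of interest.
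\end{abstract}

\section{A class of risk criteria}\label{sec1}

Criteria for optimal design are usually algebraic functions of a variance matrix; Pukelsheim (1993) gives a full account. An experimenter may instead care about the expected size of the error, for example, the largest error among several treatment effects or along a fitted curve. We ask whether the standard multiplicative algorithm still improves the design at every step when the goal is stated in this way.

Consider $n$ design points with $m\times m$ nonnegative definite information matrices $A_1,\ldots,A_n$ for a parameter $\theta$. A design is a probability vector $w$, and its moment matrix is
\[
M(w)=\sum_{i=1}^n w_iA_i .
\]
Inequalities between symmetric matrices refer to the nonnegative definite order, and we assume $\sum_iA_i>0$. The quantity of interest is $K^\top\theta$, where $K$ is $m\times r$ of rank $r$. Its normalized estimation error has distribution $\mathrm N(0,K^\top M^{-1}(w)K)$, exactly in a normal linear model and asymptotically in a regular nonlinear one.

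Fix a norm $\|\cdot\|$ on $\mathbb R^r$ and a number $s>-r$. The Euclidean norm is written $|\cdot|$. For $\Sigma>0$ and $X\sim\mathrm N(0,\Sigma)$, put
\[
V(\Sigma)=
\begin{cases}
(E\|X\|^s)^{2/s}, & s\neq0;\\
\exp(2E\log\|X\|), & s=0.
\end{cases}
\]
This function is positive, smooth and homogeneous of degree one. The \textit{risk criterion} to be maximized is
\begin{equation}\label{crit}
\phi(M)=-V(K^\top M^{-1}K),\qquad M>0.
\end{equation}
For $r=1$ it is a multiple of the c-criterion, so we take $r\geq2$ throughout.

The Euclidean norm with $s=2$ gives the A-criterion. For any norm, polar coordinates show that $V(\Sigma)/V(I)$ tends to $(\det\Sigma)^{1/r}$ as $s\downarrow-r$, and to a multiple of the maximum of $c^\top\Sigma c$ over the dual unit ball as $s\to\infty$. Each norm thus gives a path from D-optimality to a minimax criterion. The case $s=1$ contains the symmetric Gaussian width criterion of Katz-Samuels, Jain, Karnin and Jamieson (2020), who optimize it by stochastic mirror descent. Related criteria based on the distribution of $|X|$ are studied by Liski, Luoma and Zaigraev (1999).

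The algorithm is that of Silvey, Titterington and Torsney (1978).

\begin{algI}
Choose $\lambda>0$ and a design $w^{(0)}$ with positive weights. For $t=0,1,\ldots,$ set
\begin{equation}\label{alg}
w_i^{(t+1)}=\frac{w_i^{(t)}d_i^\lambda(w^{(t)})}{\sum_jw_j^{(t)}d_j^\lambda(w^{(t)})},\qquad d_i(w)=\tr\bigl(\phi'(M(w))A_i\bigr).
\end{equation}
\end{algI}

Monotonicity of (\ref{alg}) goes back to Titterington (1976) for the D-criterion with $\lambda=1$, and to Fellman (1974) and Torsney (1983) for linear criteria with $\lambda=1/2$. Yu (2010, Theorem 1) proved it for all $\lambda\in(0,1]$ whenever
\begin{equation}\label{yu}
\psi(S)\equiv-\phi(S^{-1})\quad\mbox{is increasing and concave in }S>0,
\end{equation}
provided that $\phi'\neq0$ and the two moment matrices being compared are nonsingular. Zhao (2025) gave a shorter proof under the same condition, with further results on strictness.

For risk criteria the first half of (\ref{yu}) is the inequality of Anderson (1955): if $X_j\sim\mathrm N(0,\Sigma_j)$ and $\Sigma_1\leq\Sigma_2$, then $\|X_1\|$ is stochastically smaller than $\|X_2\|$. We know of no earlier study of the second half, or of Algorithm I, for general norms.

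\section{Main result}\label{sec2}

Both questions are governed by the number
\[
q=\max\Bigl\{1,\ \frac{r+s-1}{2}\Bigr\}.
\]

\begin{theorem}[Exact range of monotonicity]\label{main}
Let $r\geq2$ and $s>-r$, and let $\phi$ be as in (\ref{crit}).

\textup{(i)} Suppose $0<\lambda\leq1/q$. For every norm, every $K$ and all $A_1,\ldots,A_n$, if $M(w^{(t)})>0$ and $M(w^{(t+1)})>0$, then
\[
\phi\bigl(M(w^{(t+1)})\bigr)\geq\phi\bigl(M(w^{(t)})\bigr).
\]
The inequality is strict if also $\lambda<1$ and $w^{(t+1)}\neq w^{(t)}$.

\textup{(ii)} Suppose $\lambda>1/q$. For the maximum norm there is a problem with rank-one $A_i$ in which $w^{(0)}$ and $w^{(1)}$ have positive weights and the first step strictly decreases $\phi$. If $r+s>3$, one can take $m=n=r$ and $K=I$.
\end{theorem}

The range does not depend on the number of design points or of nuisance parameters. Some cases deserve mention.

\begin{enumerate}
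\item[(i)] For the expected norm of the error ($s=1$), the range is $\lambda\leq2/r$. The customary choice $\lambda=1/2$ is therefore safe for all norms exactly when $r\leq4$.

\item[(ii)] For the expected squared norm ($s=2$), the range is $\lambda\leq2/(r+1)$. The choice $\lambda=1$, which is monotonic for the A-criterion, can fail with only two parameters.

\item[(iii)] Take $K=I$ and $\|x\|=\max_j|c_j^\top x|$, where the vectors $c_j$ span $\mathbb R^m$. With $\lambda=2/m$, Algorithm I never increases the expected largest error among the predictions $c_j^\top\theta$, however many there are.
\end{enumerate}

Theorem \ref{main} rests on the following substitute for (\ref{yu}).

\begin{theorem}[Power concavity]\label{power}
Let $r\geq2$ and $s>-r$. For every norm, and all $r\times r$ matrices $B_i\geq0$ with $\sum_iB_i>0$, the function
\[
y\longmapsto V^q\Bigl(\sum_{i=1}^ny_i^{1/q}B_i\Bigr)
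\]
is concave on $(0,\infty)^n$.
\end{theorem}

\begin{corollary}\label{cor}
Let $r\geq2$ and $s>-r$.

\textup{(i)} Condition (\ref{yu}) holds for all norms and all $K$ if and only if $r+s\leq3$.

\textup{(ii)} For every norm and all $\Sigma_1,\Sigma_2>0$,
\begin{equation}\label{mink}
V^q(\Sigma_1+\Sigma_2)\geq V^q(\Sigma_1)+V^q(\Sigma_2).
\end{equation}
If $s>0$, no smaller positive exponent works for all norms.
\end{corollary}

As $s\downarrow-r$, (\ref{mink}) becomes Minkowski's determinant inequality. At $s=1$ it says that independent centered normal vectors in a normed space of dimension $r\geq2$ satisfy
\[
(E\|X_1+X_2\|)^r\geq(E\|X_1\|)^r+(E\|X_2\|)^r ,
\]
and that the exponent $r$ is the best possible.

The threshold $r+s\leq3$ is familiar in convex geometry. For negative $s$ in this range, $\|x\|^s$ is a positive definite distribution for every norm [Koldobsky (2005), Chapter 4]. The case $(r,s)=(4,-1)$ gives the affirmative answer to the Busemann--Petty problem in dimension four [see Gardner, Koldobsky and Schlumprecht (1999)]. The cases $(2,1)$ and $(3,0)$ correspond to embedding theorems of Herz (1963) and of Kalton, Koldobsky, Yaskin and Yaskina (2007). Concavity for $r+s\leq3$ can be deduced from these results. The main content of Theorem \ref{power} is the range $r+s>3$, where such representations fail for general norms.

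The idea of the proof is to obtain the second half of (\ref{yu}), in weakened form, from the first. Anderson's inequality gives a sign to the first derivative of the risk at every variance matrix. A suitable average of these inequalities over nearly singular matrices bounds the second derivative at a single matrix. Section \ref{sec3} carries this out, and Section \ref{sec4} proves sharpness. Section \ref{sec5} treats convergence, and Section \ref{sec6} gives an extension to Huber's loss and a numerical example.

\section{Explaining the exponent}\label{sec3}

It is convenient to work with the loss and the risk
\[
\ell(x)=\frac{\|x\|^s-1}{s},\qquad R(\Sigma)=E\ell(X),
\]
where $\ell(x)=\log\|x\|$ if $s=0$. The gradient $R'(\Sigma)$ is a positive scalar multiple of $V'(\Sigma)$, so replacing $V$ by $R$ in (\ref{crit}) leaves Algorithm I unchanged. Anderson's inequality gives
\begin{equation}\label{and}
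R'(\Sigma)\geq0,\qquad\Sigma>0.
\end{equation}
For symmetric $H$, write $R''(\Sigma;H)$ for the second derivative of $R(\Sigma+\tau H)$ at $\tau=0$.

\begin{lemma}\label{curv}
For every norm, every $\Sigma>0$ and every symmetric $H$,
\begin{equation}\label{upper}
R''(\Sigma;H)\leq(q-1)\tr\bigl(R'(\Sigma)H\Sigma^{-1}H\bigr).
\end{equation}
If $s\geq0$, then also
\begin{equation}\label{lower}
R''(\Sigma;H)\geq-\tr\bigl(R'(\Sigma)H\Sigma^{-1}H\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Replacing the norm by $\|\Sigma^{1/2}x\|$ and $H$ by $\Sigma^{-1/2}H\Sigma^{-1/2}$, we may take $\Sigma=I$. Each side of (\ref{upper}) and (\ref{lower}) is then the integral of $\ell$ against a polynomial times the standard normal density. These integrals are continuous in $s$, and under uniform convergence of norms on the unit sphere. We may therefore assume that the norm is infinitely differentiable away from the origin and that $(r,s)\neq(2,0)$. Two cases remain.

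\medskip\noindent\textit{Case 1: $r+s>2$.}
Put $a=r+s-2>0$. The Hessian $L(x)$ of $\ell$ is homogeneous of degree $s-2$, hence locally integrable. We may integrate by parts twice, because the boundary terms on a sphere of radius $\varepsilon$ about the origin are $O(\varepsilon^{r-1}\sup_{|x|=\varepsilon}|\ell(x)|)$ and $O(\varepsilon^a)$, and both tend to zero.

The $\mathrm N(0,\Sigma)$ density $f_\Sigma$ satisfies the heat equation
\[
\frac{\partial}{\partial\tau}f_{\Sigma+\tau H}=\frac12\sum_{i,j}H_{ij}\,\partial_i\partial_jf_{\Sigma+\tau H}.
\]
Hence
\begin{equation}\label{first}
R'(\Sigma)=\frac12\int L(x)f_\Sigma(x)\,dx .
\end{equation}
Applying the heat equation twice produces the operator $\frac14\sum H_{ij}H_{kl}\,\partial_i\partial_j\partial_k\partial_l$. Moving only $\partial_j\partial_k$ onto $\ell$, we get
\begin{equation}\label{second}
R''(I;H)=\frac14\int\tr\bigl(HL(x)H(xx^\top-I)\bigr)f_I(x)\,dx .
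\end{equation}

Let $Z\sim\mathrm N(0,I)$ and $U=Z/|Z|$, and define
\[
c=E|Z|^{s-2},\qquad\alpha=E\tr\bigl(HL(U)H\bigr),\qquad\beta=E\bigl[U^\top HL(U)HU\bigr].
\]
Since $U$ is independent of $|Z|$ and $E|Z|^s=ac$, formulae (\ref{first}) and (\ref{second}) give
\begin{equation}\label{ab}
\tr\bigl(R'(I)H^2\bigr)=\frac c2\,\alpha,\qquad R''(I;H)=\frac c4\,(a\beta-\alpha).
\end{equation}
By (\ref{and}), $\alpha\geq0$. The task is to compare $\beta$ with $\alpha$. If $s\geq1$, then $\ell$ is convex, so $L\geq0$ and $0\leq\beta\leq\alpha$. The next argument does not need convexity of $\ell$.

Let $P$ be an orthogonal projection of rank $k\geq1$, and let $0<b<\min\{k,a\}$. The function
\[
|Px|^{-b}e^{-|x|^2/2}=\mathrm{const}\int_0^\infty\tau^{b/2-1}e^{-x^\top(I+\tau P)x/2}\,d\tau
\]
is a positive mixture of centered normal densities. Its product with $L$ is absolutely integrable: the radial integral converges because $b<a$, and the angular one because $b<k$. By (\ref{and}), (\ref{first}) and Fubini's theorem, the integral of this product is nonnegative definite. Removing the positive radial factor leaves
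\begin{equation}\label{weighted}
E\bigl[|PU|^{-b}L(U)\bigr]\geq0.
\end{equation}

Let $\xi$ be uniform on the unit sphere, and let $u$ be a fixed unit vector. Then $(\xi^\top u)^2$ has the $\mathrm{Beta}(\frac12,\frac{r-1}2)$ distribution. Weighting by $|\xi^\top u|^{-b}$ lowers the first parameter by $b/2$ and changes the mean to $(1-b)/(r-b)$. Weighting by $(1-(\xi^\top u)^2)^{-b/2}$ lowers the second parameter by $b/2$ and changes the mean to $1/(r-b)$. By symmetry about $u$, up to positive constants not depending on $u$,
\begin{align}
E\bigl[|\xi^\top u|^{-b}\xi\xi^\top\bigr]&\propto I-b\,uu^\top,&&b<1;\label{avg1}\\
E\bigl[(1-(\xi^\top u)^2)^{-b/2}\xi\xi^\top\bigr]&\propto(r-1-b)I+b\,uu^\top,&&b<r-1.\label{avg2}
\end{align}

Take $P=\xi\xi^\top$ in (\ref{weighted}), evaluate the quadratic form at $H\xi$, and average over $\xi$. By (\ref{avg1}), $\alpha-b\beta\geq0$. Letting $b\uparrow\min\{1,a\}$ gives
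\[
a\beta\leq\max\{1,a\}\,\alpha=(2q-1)\alpha .
\]
With (\ref{ab}), this is (\ref{upper}).

By (\ref{ab}), inequality (\ref{lower}) amounts to $\alpha+a\beta\geq0$. This is clear for $s\geq1$. If $0\leq s<1$, then $a<r-1$. Repeat the last argument with $P=I-\xi\xi^\top$ and (\ref{avg2}), and let $b\uparrow a$. The result is $(1-s)\alpha+a\beta\geq0$, which suffices.

\medskip\noindent\textit{Case 2: $r+s\leq2$ and $s<0$.}
Here $q=1$, and we must show that $E\|X\|^s$ is convex in $\Sigma$. We use the Fourier method of Koldobsky (2005), and include the short argument for completeness.

Let $F(x)=g(\|x\|)$, where $g$ is smooth and nonincreasing, equal to one near zero and to zero near infinity. Since $s<0$, the integral $\int_0^\infty F(x/\tau)\tau^{s-1}\,d\tau$ is a positive multiple of $\|x\|^s$. Fourier inversion gives
\[
EF(X/\tau)=(2\pi)^{-r}\int\hat F(\zeta)\,e^{-\zeta^\top\Sigma\zeta/(2\tau^2)}\,d\zeta .
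\]
Integrate against $\tau^{s-1}$. Fubini's theorem applies because $\hat F$ decays rapidly and $s>-r$. We obtain, with a positive constant,
\[
E\|X\|^s=\mathrm{const}\int_{|\xi|=1}(\xi^\top\Sigma\xi)^{s/2}\mu(\xi)\,d\xi,\qquad
\mu(\xi)=\int_0^\infty\hat F(\tau\xi)\,\tau^{r+s-1}\,d\tau .
\]
As $(\xi^\top\Sigma\xi)^{s/2}$ is convex in $\Sigma$, it is enough to show that $\mu\geq0$.

Let $G(y)$ be the integral of $F$ over the hyperplane $\xi^\top x=y$. It is smooth, even and compactly supported. By Brunn's theorem, the parallel sections of a symmetric convex body do not increase in volume as they move away from the center. Since $F$ is a mixture of indicators of such bodies, $G'(y)\leq0$ for $y>0$. Also $\hat F(\tau\xi)=-2\tau^{-1}\int_0^\infty G'(y)\sin(\tau y)\,dy$. Thus
\[
\mu(\xi)=\lim_{\varepsilon\downarrow0}\,2\int_0^\infty(-G'(y))\int_0^\infty e^{-\varepsilon\tau}\tau^{r+s-2}\sin(\tau y)\,d\tau\,dy .
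\]
The inner integral is nonnegative over each period of the sine, because $e^{-\varepsilon\tau}\tau^{r+s-2}$ is decreasing. Hence $\mu\geq0$.
\end{proof}

Singular weights have been used before to pass the Busemann--Petty threshold, in the comparison of volumes [Koldobsky, Yaskin and Yaskina (2006)]. In Case 1 the weight and the direction $H\xi$ vary together, and this is what isolates $\beta$.

\begin{proof}[Proof of Theorem \ref{power}]
We first show that
\begin{equation}\label{Rconc}
y\longmapsto R\Bigl(\sum_iy_i^{1/q}B_i\Bigr)\quad\mbox{is concave}.
\end{equation}
After rescaling the $B_i$, it suffices to compute the second derivative along $y_i=1+\tau h_i$ at $\tau=0$. Put
\[
\Sigma=\sum_iB_i,\qquad H=\sum_ih_iB_i,\qquad H_2=\sum_ih_i^2B_i .
\]
By (\ref{upper}), this second derivative is
\[
\frac1{q^2}\bigl\{R''(\Sigma;H)-(q-1)\tr(R'(\Sigma)H_2)\bigr\}
\leq-\frac{q-1}{q^2}\tr\bigl(R'(\Sigma)(H_2-H\Sigma^{-1}H)\bigr).
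\]
The right-hand side is nonpositive, by (\ref{and}) and the identity
\[
H_2-H\Sigma^{-1}H=\sum_i(h_iI-H\Sigma^{-1})B_i(h_iI-H\Sigma^{-1})^\top .
\]
This proves (\ref{Rconc}). The function in Theorem \ref{power} is an increasing transform of the one in (\ref{Rconc}), so its upper level sets are convex. Being positive and homogeneous of degree one, it is concave.
\end{proof}

The passage to Algorithm I follows the scheme of Yu (2010). One holds the least squares estimator fixed while the design changes, and bounds its risk by a tangent plane. We take the tangent plane in the variables $w_i^{-q}$, whereas Yu takes it in the variance matrix.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Write $w=w^{(t)}$ and $w'=w^{(t+1)}$, and discard any points with $w_i=0$. For a positive vector $u$, let $C_u=M^{-1}(u)K$. Define
\[
B_i=w_iC_w^\top A_iC_w,\qquad\Sigma=\sum_iB_i=K^\top M^{-1}(w)K .
\]
With $R$ in place of $V$, we have $w_id_i=\tr(R'(\Sigma)B_i)\geq0$. The mean $\bar d=\sum_iw_id_i$ is positive, because $\tr(V'(\Sigma)\Sigma)=V(\Sigma)$.

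The Gauss--Markov inequality takes the form
\[
\sum_i\frac{w_i}{u_i}B_i-K^\top M^{-1}(u)K
=\sum_iu_i\Bigl(\frac{w_i}{u_i}C_w-C_u\Bigr)^{\!\top}A_i\Bigl(\frac{w_i}{u_i}C_w-C_u\Bigr)\geq0 .
\]
Combine this with (\ref{and}), and bound (\ref{Rconc}) at $y_i=(w_i/u_i)^q$ by its tangent plane at $y=(1,\ldots,1)$. This gives
\begin{equation}\label{major}
R\bigl(K^\top M^{-1}(u)K\bigr)\leq R(\Sigma)+\frac1q\sum_iw_id_i\Bigl\{\Bigl(\frac{w_i}{u_i}\Bigr)^q-1\Bigr\}.
\end{equation}
Put $u=w'+\varepsilon w$ and let $\varepsilon\downarrow0$. The terms with $d_i=0$ vanish, and the left-hand side converges because $M(w')>0$. By (\ref{alg}), the sum in (\ref{major}) tends to
\[
\Bigl(\sum_iw_id_i^\lambda\Bigr)^q\sum_{i:\,d_i>0}w_id_i^{1-q\lambda}-\bar d .
\]
Both $\lambda$ and $1-q\lambda$ lie in $[0,1]$. By Jensen's inequality this expression is at most $\bar d^{\,q\lambda}\bar d^{\,1-q\lambda}-\bar d=0$. If $w'\neq w$, the $d_i$ are not all equal. If also $\lambda<1$, then $\sum_iw_id_i^\lambda<\bar d^{\,\lambda}$, and the inequality is strict.
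\end{proof}

\section{Sharpness}\label{sec4}

In this section $\|x\|=\max_j|x_j|$, and $e_i$ denotes the $i$th coordinate vector. The exponent $r+s-1$ has a simple source. A coordinate with a small standard deviation $\sigma$ matters only when the other $r-1$ errors are equally small. This has probability of order $\sigma^{r-1}$, and the coordinate then changes the loss by an amount of order $\sigma^s$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Suppose first that $r+s>3$, so that $2q=r+s-1$. Take $m=n=r$ and $K=I$. For $\eta>0$, let
\[
A_i=e_ie_i^\top\quad(i<r),\qquad A_r=\frac{e_re_r^\top}{(r-1)\eta}.
\]
Consider designs with $w_1=\cdots=w_{r-1}$, indexed by the odds $\omega=w_r/(1-w_r)$. Put
\[
v(z)=V\bigl(\Diag(1,\ldots,1,z)\bigr),\qquad p(z)=\frac{zv'(z)}{v(z)} .
\]
By symmetry, Algorithm I preserves this family of designs. With $z=\eta/\omega$ we have $w_rd_r/\bar d=p(z)$, so the criterion and the new odds are
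\begin{equation}\label{odds}
V\bigl(M^{-1}(w)\bigr)=(r-1)(1+\omega)v(z),\qquad
\omega'=\omega^{1-\lambda}\Bigl(\frac{p(z)}{1-p(z)}\Bigr)^\lambda .
\end{equation}

Let $X=(Z_1,\ldots,Z_{r-1},\sqrt zZ_r)$ with independent standard normal $Z_j$, and let $h(\tau)=\Pr(|Z_1|\leq\tau)$. Differentiation under the expectation gives, also when $s=0$,
\[
p(z)=\frac{E\bigl[\|X\|^s\,1\{|X_r|=\|X\|\}\bigr]}{E\|X\|^s}
=\frac{z^{s/2}E\bigl[|Z_r|^sh^{r-1}(\sqrt z|Z_r|)\bigr]}{E\|X\|^s}.
\]
In particular $0<p(z)<1$. As $z\downarrow0$, the denominator tends to $E(\max_{j<r}|Z_j|)^s$, which is finite and positive because $s>1-r$. The ratio $h(\tau)/\tau$ is bounded and tends to $\sqrt{2/\pi}$ as $\tau\downarrow0$. Dominated convergence, followed by integration of $p(z)/z$, gives constants $C>0$ and $c_0$ such that
\begin{equation}\label{asym}
p(z)=Cz^q(1+o(1)),\qquad\log v(z)=c_0+\frac Cq\,z^q(1+o(1)).
\end{equation}

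For small $\varepsilon>0$, choose $\eta$ so that $C\eta^q=\varepsilon^{q+1}$, and write $\omega=\varepsilon y$. Then $Cz^q=\varepsilon y^{-q}$. Define
\[
J(y)=y+\frac{y^{-q}}q,\qquad\gamma=\lambda(q+1)-1 .
\]
By (\ref{odds}) and (\ref{asym}), as $\varepsilon\downarrow0$,
\[
\log V\bigl(M^{-1}(w)\bigr)=c_0+\log(r-1)+\varepsilon J(y)+o(\varepsilon),\qquad
\frac{\omega'}{\varepsilon}\longrightarrow y^{-\gamma},
\]
uniformly for $y$ in compact subsets of $(0,\infty)$. The assumption $\lambda>1/q$ is equivalent to $q\gamma>1$. We can therefore fix $y$ so large that $J(y^{-\gamma})\geq y^{q\gamma}/q>J(y)$. For this $y$ and all small $\varepsilon$, the first step increases $V$.

Now suppose $r+s\leq3$, so that $q=1$ and $\lambda>1$. Take $m=n=2r$, $A_i=e_ie_i^\top$ and $K=(I,I)^\top$. Give equal weights to the first $r$ points, and $\omega$ times that weight to each of the others. Then
\[
K^\top M^{-1}(w)K=r(2+\omega+\omega^{-1})I .
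\]
By symmetry $d_i\propto w_i^{-2}$, so $\omega'=\omega^{1-2\lambda}$. Since $|1-2\lambda|>1$, the step increases $V$ whenever $\omega\neq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $r+s\leq3$, then $q=1$, and Theorem \ref{power} with $n=2$ shows that $V$ is concave. So is $\psi(S)=V(K^\top SK)$, which is also increasing. If $r+s>3$, Theorem \ref{main}(ii) gives a failure of monotonicity at $\lambda=1$. By Yu's theorem, (\ref{yu}) cannot hold for the maximum norm.

For part (ii), apply Theorem \ref{power} with $B_j=\Sigma_j$. A concave function that is homogeneous of degree one is superadditive, and continuity allows us to use the points $(1,0)$ and $(0,1)$. This gives (\ref{mink}).

Finally, let $s>0$ and suppose (\ref{mink}) holds with an exponent $q'>0$. Taking $\Sigma_1=\Sigma_2$ shows that $q'\geq1$. If $q>1$, extend the inequality by continuity to $\Sigma_1=\Diag(1,\ldots,1,0)$ and $\Sigma_2=ze_re_r^\top$. It then states that $v^{q'}(z)-v^{q'}(0)$ is at least a positive multiple of $z^{q'}$. By (\ref{asym}) this difference is $O(z^q)$, so $q'\geq q$.
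\end{proof}

\section{Convergence to an optimal design}\label{sec5}

Although $\psi$ need not be concave, $\phi$ always is. This allows monotonicity to be turned into convergence.

\begin{theorem}[Concavity and convergence]\label{conv}
Let $r\geq2$ and $s>-r$, and fix any norm.

\textup{(i)} The criterion (\ref{crit}) is concave in $M>0$, and strictly concave if $r=m$.

\textup{(ii)} Assume $r=m$, $0<\lambda\leq1/q$ and $\lambda<1$, and that $A_i\neq0$ and $w_i^{(0)}>0$ for all $i$. Then every limit point of $w^{(t)}$ is an optimal design, $M(w^{(t)})$ converges to the unique optimal moment matrix, and $\phi(M(w^{(t)}))$ increases to the maximum.
\end{theorem}

\begin{proof}
We begin with two properties of $V$. Bounding the normal density by its maximum gives $\Pr(\|X\|\leq\tau)\leq c\,\tau^r(\det\Sigma)^{-1/2}$. Thus $\|X\|$ is stochastically larger than a constant multiple of $(\det\Sigma)^{1/(2r)}W^{1/r}$, where $W$ is uniform on $(0,1)$. Since $s>-r$, there is a constant $c'>0$ with
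\begin{equation}\label{det}
V(\Sigma)\geq c'(\det\Sigma)^{1/r}.
\end{equation}
Next, given $\Sigma>0$ and $x\neq0$, write $\Sigma=B+\varepsilon xx^\top$ with $B>0$ and $\varepsilon>0$. The function $V^q(B+y^{1/q}\varepsilon xx^\top)$ is concave in $y$ by Theorem \ref{power}, and tends to infinity with $y$ by (\ref{det}). Its derivative at $y=1$ is therefore positive. Hence
\begin{equation}\label{strict}
V'(\Sigma)>0 .
\end{equation}

Now let $\Sigma_\tau=De^{\tau H}D^\top$, with $D$ invertible and $H$ symmetric. We claim that
\begin{equation}\label{quasi}
V(\Sigma_\tau)\leq\max\{V(\Sigma_0),V(\Sigma_1)\},\qquad0\leq\tau\leq1 .
\end{equation}
For $s\geq0$, the identity $\ddot\Sigma_\tau=\dot\Sigma_\tau\Sigma_\tau^{-1}\dot\Sigma_\tau$ and (\ref{lower}) show that $R(\Sigma_\tau)$ is convex in $\tau$, and (\ref{quasi}) follows.

For $s<0$ we use Theorem 1 of Cordero-Erausquin and Rotem (2023), which extends the Gaussian result of Cordero-Erausquin, Fradelizi and Maurey (2004). Let $\nu$ have density $e^{-g(|x|)}$, where $g$ is increasing on $(0,\infty)$ and $g(e^\tau)$ is convex in $\tau$. Their theorem states that $\nu(e^{\tau H}\mathcal B)$ is log-concave in $\tau$, for every symmetric convex body $\mathcal B$ and symmetric $H$. Take the density $|x|^{-r-s}$ and $\mathcal B=\{x:\|Dx\|\leq1\}$. In polar coordinates, $V^{s/2}(\Sigma_\tau)$ is a constant multiple of $\nu(e^{-\tau H/2}\mathcal B)$. Hence $\log V(\Sigma_\tau)$ is convex, and (\ref{quasi}) holds again.

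Adding to $H$ the multiple of $I$ that equalizes the two endpoint values, and using homogeneity, turns (\ref{quasi}) into
\[
V(\Sigma_\tau)\leq V^{1-\tau}(\Sigma_0)V^\tau(\Sigma_1)\leq(1-\tau)V(\Sigma_0)+\tau V(\Sigma_1).
\]
Given distinct $r\times r$ matrices $N_0,N_1>0$, choose $D$ and a diagonal $H\neq0$ such that $\Sigma_j=N_j^{-1}$ for $j=0,1$. For $0<\tau<1$, the arithmetic--geometric mean inequality gives
\[
\bigl((1-\tau)N_0+\tau N_1\bigr)^{-1}=D\bigl((1-\tau)I+\tau e^{-H}\bigr)^{-1}D^\top\leq\Sigma_\tau ,
\]
and the two sides differ. By (\ref{strict}), the increasing function $-V(N^{-1})$ is therefore strictly concave in $N$. The information matrix $N=(K^\top M^{-1}K)^{-1}$ is matrix concave in $M$ [Pukelsheim (1993), Chapter 3], and is an invertible linear function of $M$ when $r=m$. This proves (i).

For (ii) we apply Theorem 2 of Yu (2010). For $0<\lambda\leq1$ and a positive start, it states that all limit points are optimal and that the criterion increases to its supremum, under four conditions.
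\begin{enumerate}
\item[(a)] At every nonsingular design, $\phi'(M)\geq0$ and $\phi'(M)A_i\neq0$ for all $i$.
\item[(b)] Every step that changes a nonsingular design strictly increases $\phi$.
\item[(c)] The function $\phi$ is strictly concave, and $\phi'$ is continuous.
\item[(d)] A limit of positive definite matrices along which $\phi$ increases is nonsingular.
\end{enumerate}
When $r=m$, (\ref{strict}) gives $\phi'(M)>0$. This proves (a) and shows that the iteration preserves the support. Theorem \ref{main}(i) then gives (b). Condition (c) follows from part (i) and smoothness, and (d) from (\ref{det}). Finally, strict concavity makes the optimal moment matrix unique, so $M(w^{(t)})$ converges.
\end{proof}

With $s=1$, part (i) gives the convexity of the Gaussian width objective in a general linear model, which Katz-Samuels, Jain, Karnin and Jamieson (2020) conjectured. That special case is elementary, and we make no claim of priority for it.

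\section{Further remarks and an illustration}\label{sec6}

The proof of Theorem \ref{main}(i) uses only (\ref{and}), (\ref{upper}) and $\bar d>0$. For convex losses, these do not require homogeneity.

\begin{proposition}\label{huber}
Let $r\geq2$ and $s\geq1$. Let $g$ be continuously differentiable, convex and strictly increasing on $[0,\infty)$, with $\tau^{1-s}g'(\tau)$ nonincreasing. Then Theorem \ref{main}(i) remains true when $V(\Sigma)$ in (\ref{crit}) is replaced by $R(\Sigma)=Eg(\|X\|)$.
\end{proposition}

\begin{proof}
Anderson's inequality gives (\ref{and}), and $\bar d=\frac12E[\|X\|g'(\|X\|)]>0$. As before, it suffices to prove (\ref{upper}) at $\Sigma=I$. The loss $\ell(x)=g(\|x\|)$ is convex and of polynomial growth. Its Hessian $L$ is thus a nonnegative definite matrix of measures, and (\ref{first}) and (\ref{second}) hold in the sense of distributions.

With $k(\tau)=\tau^{1-s}g'(\tau)$ we have $d(sg-\tau g')=-\tau^s\,dk\geq0$. So $s\ell-x^\top\nabla\ell$ is a nondecreasing function of $\|x\|$, and Anderson's inequality applies to it. Its Hessian is $(s-2)L-(x^\top\nabla)L$. By (\ref{first}) and one integration by parts,
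\[
\int(r+s-2-|x|^2)f_I(x)\,L(dx)\geq0 .
\]
Since $xx^\top\leq|x|^2I$, formula (\ref{second}) now gives
\[
R''(I;H)\leq\frac14\int(|x|^2-1)f_I(x)\tr\bigl(HL(dx)H\bigr)
\leq\frac{r+s-3}{2}\tr\bigl(R'(I)H^2\bigr),
\]
which implies (\ref{upper}).
\end{proof}

Huber's loss satisfies these assumptions with $s=2$. Applied to any norm, it gives a monotonic algorithm for $\lambda\leq2/(r+1)$.

The range in Theorem \ref{main} is a worst case over norms, and a particular norm may allow more. Suppose that $s>0$ and $\|x\|^s$ is a positive mixture of functions $|c^\top x|^s$, as it is for the Euclidean norm. Up to an additive constant, $R$ is then a positive mixture of the functions $(c^\top\Sigma c)^{s/2}$. The inequality $(c^\top Hc)^2\leq(c^\top\Sigma c)(c^\top H\Sigma^{-1}Hc)$ gives (\ref{upper}) with $q$ replaced by $\max\{1,s/2\}$. For such norms, $\lambda\leq\min\{1,2/s\}$ is monotonic in every dimension.

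As an illustration, consider two normal means, observed with standard deviations $1$ and $0.1$, under the loss $\max\{x_1^2,x_2^2\}$. This is the first model of Section \ref{sec4} with $r=s=2$ and $\eta=0.01$. Integration in polar coordinates gives
\[
v(z)=1+\frac2\pi\bigl\{\sqrt z-(1-z)\arctan\sqrt z\bigr\}.
\]
The equally weighted design has $V=2.00$, to two decimals. By (\ref{odds}), one step from this design gives the following values.
\[
\begin{array}{c|cccc}
\lambda&1/2&2/3&3/4&1\\\hline
V&1.15&1.54&2.07&8.20
\end{array}
\]
Theorem \ref{main} guarantees improvement for $\lambda\leq2/3$. The design already gets worse at $\lambda=3/4$, and the risk is quadrupled at $\lambda=1$.

In general the derivatives are normal integrals. With $M=M(w)$ and $Y\sim\mathrm N(0,M^{-1})$, differentiating the density gives
\[
d_i(w)\propto E\bigl[\ell(K^\top Y)\{Y^\top A_iY-\tr(M^{-1}A_i)\}\bigr].
\]
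Our results assume that these integrals are evaluated exactly; the effect of Monte Carlo error is not analyzed here. Also, Theorem \ref{conv}(ii) does not cover $r<m$, where the optimal moment matrix may be singular.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} \textbf{6} 170--176.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \textit{J. Funct. Anal.} \textbf{214} 410--427.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. \textit{Ann. Probab.} \textbf{51}. arXiv:2111.05110.

Fellman, J. (1974). On the allocation of linear observations. \textit{Comment. Phys.-Math.} \textbf{44} 27--78.

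Gardner, R. J., Koldobsky, A. and Schlumprecht, T. (1999). An analytic solution to the Busemann--Petty problem on sections of convex bodies. \textit{Ann. of Math.} \textbf{149} 691--703.

Herz, C. S. (1963). A class of negative-definite functions. \textit{Proc. Amer. Math. Soc.} \textbf{14} 670--676.

Kalton, N. J., Koldobsky, A., Yaskin, V. and Yaskina, M. (2007). The geometry of $L_0$. \textit{Canad. J. Math.} \textbf{59} 1029--1049.

Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. arXiv:2006.11685.

Koldobsky, A. (2005). \textit{Fourier Analysis in Convex Geometry}. Amer. Math. Soc., Providence, RI.

Koldobsky, A., Yaskin, V. and Yaskina, M. (2006). Modified Busemann--Petty problem on sections of convex bodies. \textit{Israel J. Math.} \textbf{154} 191--207.

Liski, E. P., Luoma, A. and Zaigraev, A. (1999). Distance optimality design criterion in linear models. \textit{Metrika} \textbf{49} 193--211.

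Pukelsheim, F. (1993). \textit{Optimal Design of Experiments}. Wiley, New York.

Silvey, S. D., Titterington, D. M. and Torsney, B. (1978). An algorithm for optimal designs on a finite design space. \textit{Comm. Statist. Theory Methods} \textbf{7}(14) 1379--1389.

Titterington, D. M. (1976). Algorithms for computing D-optimal designs on a finite design space. In \textit{Proc. 1976 Conf. on Information Sciences and Systems} 213--216. Johns Hopkins Univ., Baltimore.

Torsney, B. (1983). A moment inequality and monotonicity of an algorithm. In \textit{Semi-Infinite Programming and Applications} 249--260. Springer, Berlin.

Yu, Y. (2010). Monotonic convergence of a general algorithm for computing optimal designs. \textit{Ann. Statist.} \textbf{38} 1593--1606. arXiv:0905.2646.

Zhao, R. (2025). An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design. arXiv:2508.07074.

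\endgroup
\end{document}
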